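# How Generic Is Independent Mechanism Analysis? Sharp Bounds under the Manifold Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Mechanism Analysis (IMA) restricts nonlinear ICA to mixing functions whose Jacobian columns are orthogonal. Ghosh et al. (2023) supported this restriction with a genericity theorem: certain random maps from $d$ sources to $m$ mixtures, built on a grid with $p$ cells per source, have IMA contrast at most $\delta$ with high probability once $m\gtrsim d^2\log d/\delta^2$. We show that the correct threshold is $m\asymp d^2/\delta$. This holds for general random mixing functions, and the upper bound extends to anisotropic influences. For the grid maps, we prove that the failure probability above the threshold is $\exp(-\Theta(m\min\{p^2\delta,\,p(\delta+\sqrt\delta)\}))$, uniformly in all four parameters. We also compute the exact leading constant of the exponent on both sides of the transition at $\delta\asymp p^{-2}$.

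## 1 Introduction

Nonlinear Independent Component Analysis (ICA) asks whether independent sources can be recovered from nonlinear mixtures of them. Without further constraints they cannot (Hyvärinen and Pajunen, 1999). Independent Mechanism Analysis (IMA; Gresele et al., 2021) adds the constraint that the sources act on the observations along orthogonal directions. This excludes several standard spurious solutions and gives a form of local identifiability (Buchholz et al., 2022).

One would like to know why a data-generating process should obey such a constraint. Ghosh et al. (2023) gave an answer under the *manifold hypothesis*, where $d$ sources generate $m\gg d$ mixtures. They sample a smoothed piecewise-affine map on a grid, with independent and isotropic influence directions, and state the following bound on its global IMA contrast, for a constant $\kappa>0$:
$$
\Pr[C_{\rm IMA}>\delta]\le d^2\exp\!\big(-\kappa(m-1)\delta^2/d^2\big).\tag{1}
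$$
This bound is informative only for $m\gtrsim d^2\log d/\delta^2$. It concerns one additive family of maps, has no matching lower bound, and does not involve the number $p$ of cells per source.

In this work, we determine the probability in (1). The dimension needed is $d^2/\delta$. Beyond it, the order of the exponent does not deteriorate with $d$, and it *grows* with $p$. For $p^{-2}\le\delta\le1$, for example, $m\delta^2/d^2$ is replaced by $mp\sqrt\delta$, which is optimal.

For a single matrix with isotropic columns, the law of the contrast is classical: the Gram determinant is a product of independent beta variables (see Rouault, 2007, and Zhao, 2026, for recent limit theory). The global contrast is an average over $p^d$ dependent log-determinants. Csikvári and Szegedy (2018) prove a large deviation principle for the Gram matrix of a fixed number of random directions. For fixed $p$, it leads to a nonconvex variational problem for our exponent, and it gives no uniformity in $p$. Buchholz and Schölkopf (2024, App. J) show that maps with Gaussian process coordinates approach local isometries as $m$ grows. We are not aware of earlier matching tail bounds for the global contrast.

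**Structure and Main Contributions:**

- §2 recalls the IMA contrast and the random grid maps.
- In §3, we find the genericity threshold for general random mixing functions, and give a dimension-free bound for anisotropic influences (Theorem 1).
- In §4.1, we prove matching non-asymptotic bounds on the failure probability of grid maps (Theorem 2).
- In §4.2, we compute the exact exponent (Theorem 3).

## 2 Background

Let $d\ge2$. The observations are $x=f(s)\in\mathbb R^m$, where $s\in\mathbb R^d$ has law $\mu$. The *influence directions* are $u_k(s)=\partial_kf(s)/\|\partial_kf(s)\|$. For unit vectors, put
$$
c(u_1,\dots,u_k)=-\tfrac12\log\det\big(\langle u_i,u_j\rangle\big)_{i,j\le k}\in[0,\infty].
$$
The local and global IMA contrasts (Gresele et al., 2021; Ghosh et al., 2023) are
$$
c_{\rm IMA}(f,s)=c(u_1(s),\dots,u_d(s)),\qquad C=C_{\rm IMA}(f,\mu)=\int c_{\rm IMA}(f,s)\,d\mu(s).
$$
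For an orthogonal projector $P$, write $\xi(P,u)=-\frac12\log(1-\|Pu\|^2)$. If $P_k$ projects onto the span of $u_1,\dots,u_k$, Gram–Schmidt orthogonalization gives
$$
c(u_1,\dots,u_{k+1})=c(u_1,\dots,u_k)+\xi(P_k,u_{k+1}).\tag{2}
$$
In particular, deleting a vector cannot increase $c$.

**Definition 1 (Grid maps; Ghosh et al., 2023).** Let $p\ge1$ be an integer and $0\le\epsilon\le1/(4p)$. Draw $J_{k,a}$, for $k\le d$ and $a\le p+1$, independently from a spherically symmetric law on $\mathbb R^m$ with no atom at $0$. On $[0,1]^d$, set $f(s)=\sum_kf_k(s_k)$, where
$$
f_k(t)=\sum_{a=1}^{p+1}\Big(\big(t-\tfrac{a-1}p\big)J_{k,a}+\tfrac1p\sum_{b<a}J_{k,b}\Big)\Big(\tilde1_\epsilon\big(t-\tfrac{a-1}p\big)-\tilde1_\epsilon\big(t-\tfrac ap\big)\Big).
$$
Here $\tilde1_\epsilon(t)=\frac12+\frac12\sin\frac{\pi t}{2\epsilon}$ for $|t|<\epsilon$, and $\tilde1_\epsilon$ is the unit step elsewhere.

We let the cell width $1/p$ and the tolerance $\delta$ vary independently. Ghosh et al. show that these maps are almost surely injective when $m>(p+1)d$. Our proofs use neither this fact nor (1).

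## 3 Genericity of IMA for General Mixing Functions

We first drop the grid, additivity and isotropy. Proofs for this section are in App. A.

### 3.1 Moments of the local IMA contrast

**Definition 2 (Spread directions).** A random unit vector is *$\nu$-spread* if it has the law of $z/\|z\|$, where $z\sim N(0,\Sigma)$ and $\operatorname{tr}\Sigma\ge\nu\|\Sigma\|>0$.

This covers the direction of any centered elliptical prior of effective rank at least $\nu$. A uniform direction in $\mathbb R^m$ is $m$-spread.

**Proposition 1.** Let $u$ be $\nu$-spread and let $P$ have rank $r<\nu-1$. For $0\le\lambda<\nu-r-1$,
$$
\mathbb E\,e^{\lambda\xi(P,u)}\le\Big(1-\frac{\lambda}{\nu-r-1}\Big)^{-r/2}.
$$
If $u$ is uniform, then also $\mathbb E\,e^{-\lambda\xi(P,u)}\le(1+\lambda/m)^{-r/2}$ for all $\lambda\ge0$.

The proof shows that, for a given effective rank, the isotropic beta law has the largest exponential moments.

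### 3.2 Threshold for the global IMA contrast

**Definition 3 (Divisibility).** A random field $Z(s)$ is *$n$-divisible* with respect to $\mu$ if there are random points $s^1,\dots,s^n$, each of law $\mu$ and jointly independent of $Z$, such that $Z(s^1),\dots,Z(s^n)$ are conditionally independent given these points.

Every field is $1$-divisible, so the next theorem with $n=1$ assumes nothing about the dependence between different points.

**Theorem 1.** Let $f$ be a random map with a jointly measurable Jacobian, and let $\mu$ be any source law. Put $D=d(d-1)/4$ and let $\nu>d$. Suppose that, for $\mu$-almost every $s$ and each $k\ge2$, the conditional law of $u_k(s)$ given $u_1(s),\dots,u_{k-1}(s)$ is $\nu$-spread. If the field $(u_1,\dots,u_d)$ is $n$-divisible, then
$$
\Pr\Big[C\ge\frac{wD}{\nu-d}\Big]\le e^{-nD(w-1-\log w)}\qquad(w\ge1).
$$
If the conditional laws are uniform, then also
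$$
\Pr\Big[C\le\frac{wD}{m}\Big]\le e^{-nD(w-1-\log w)}\qquad(0<w\le1).
$$

**Corollary 1.** Suppose that the conditional laws are uniform and $m\ge2d$.

1. If $m\ge d^2/\delta$, then $\Pr[C\ge\delta]\le e^{-nm\delta/14}$.
2. If $m\le D/(20\delta)$, then $\Pr[C\le\delta]<1/2$.
3. If $nd^2\to\infty$ and $d/m\to0$, then $mC/D\to1$ in probability.

The threshold is therefore $m\asymp d^2/\delta$, and in the regime of part 3 it is sharp at $d(d-1)/(4\delta)$.

Theorem 1 covers grid maps with arbitrary source densities. It also covers non-additive maps, such as centered Gaussian processes with covariance $k(\|s-s'\|)\Sigma$ for a smooth nonconstant kernel, whose partial derivatives at a point are independent. For these, the effective rank of $\Sigma$ replaces $m$.

## 4 Sharp Genericity of IMA for Grid Maps

For independent sources with bounded densities, grid maps are $n$-divisible with $n\asymp p$. Corollary 1 then gives the exponent $mp\delta$. For small $\delta$ and large $p$, the true exponent is much larger.

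### 4.1 Matching bounds on the failure probability

**Theorem 2.** For each $B\ge1$ there are $\kappa_1,\kappa_2>0$, depending only on $B$, such that the following holds. Let $f$ be a grid map, and let the sources be independent with densities in $[1/B,B]$. For all $m\ge2d$ and $\delta\ge d^2/m$,
$$
e^{-\kappa_2m\Lambda}\le\Pr[C\ge\delta]\le e^{-\kappa_1m\Lambda},\qquad\Lambda=\min\{p^2\delta,\ p(\delta+\sqrt\delta)\}.
$$

No relation between $m$ and $p$ is required, and the smoothing parameter need not tend to zero. There are three regimes:

| Tolerance | Order of $-\log\Pr[C\ge\delta]$ | Event giving the lower bound |
|---|---|---|
| $\delta\le p^{-2}$ | $mp^2\delta$ | One pair of directions is correlated |
| $p^{-2}\le\delta\le1$ | $mp\sqrt\delta$ | All directions share a weak common component |
| $\delta\ge1$ | $mp\delta$ | All directions share a strong common component |

For the upper bound, we reveal $f_1,\dots,f_d$ in turn. The contribution of $f_{k+1}$ has an exponential tail, whose scale is set by the operator norm of the averaged tangent projector $\int P_k(s)\,d\mu(s)$. Balancing this tail against the probability of a large norm produces $\sqrt\delta$. The proof is in App. B.

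### 4.2 The exact exponent

The contrast of $d$ unit vectors with common inner product $\rho$ is
$$
\Phi_d(\rho)=-\tfrac12\log\big[(1-\rho)^{d-1}(1+(d-1)\rho)\big].
$$
It increases from $0$ to $\infty$ on $[0,1)$. Define
$$
I_d(\delta)=-\tfrac d2\log\big(1-\Phi_d^{-1}(\delta)\big).
$$

**Theorem 3.** Fix $d$ and let the sources be uniform on $[0,1]^d$. Consider a sequence of grid maps and bounded tolerances $\delta$, with $m\delta\to\infty$ and $p\epsilon\to0$. Then
$$
-\log\Pr[C\ge\delta]=
\begin{cases}
(1+o(1))\,mp^2\delta&\text{if }p^2\delta\to0,\\[2pt]
(1+o(1))\,mp\,I_d(\delta)&\text{if }p^2\delta\to\infty.
\end{cases}
$$

For example, $I_2(\delta)=-\log\big(1-\sqrt{1-e^{-2\delta}}\big)$, and $I_d(\delta)\sim\sqrt{d\delta/(d-1)}$ as $\delta\to0$. With $\rho=\Phi_d^{-1}(\delta)$, the difference $I_d(\delta)-\delta=\frac12\log\big(1+\frac{d\rho}{1-\rho}\big)$ is Wyner's common information of an equicorrelated Gaussian vector (Xu et al., 2016).

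The second case says that, to leading order, no way of violating IMA is more likely than giving all influences one common component of equal strength. The proof, in App. C, tracks the contrast accumulated so far together with the largest regularized contrast that one further direction could add.

## 5 Conclusion

Independently drawn influences satisfy IMA to accuracy $\delta$ once their effective dimension is of order $d^2/\delta$, and this cannot be improved. For grid maps, we found the order of the failure exponent at all parameter values above the threshold. For fixed $d$ and uniform sources, we also found its leading constant, except in the window $p^2\delta\asymp1$, where the constant remains open. These results concern the contrast of the true mixing function; they do not assert that a small contrast identifies it.

---

# APPENDIX

## Overview

- Appendix A collects basic tools and proves the results of §3.
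- Appendix B proves Theorem 2.
- Appendix C proves Theorem 3.

## A Proofs for Section 3

### A.1 Preliminaries

The first lemma is Hoeffding's (1963) averaging argument for U-statistics.

**Lemma 1 (Averaging).** If $Z$ is $n$-divisible and $g$ is measurable and of constant sign, then
$$
\mathbb E\exp\Big(n\int g(Z(s))\,d\mu\Big)\le\Big(\operatorname*{ess\,sup}_s\mathbb E\,e^{g(Z(s))}\Big)^n.
$$

*Proof.* The exponent is the expectation of $\sum_jg(Z(s^j))$ over $s^1,\dots,s^n$. Apply Jensen's inequality, exchange the expectations, and use conditional independence. ∎

**Lemma 2.** Let $u$ be uniform on the unit sphere of $\mathbb R^m$, $m\ge2$.

(a) If $0\preceq N\preceq\sigma I$ and $0\le\theta<m/(2\sigma)$, then $\log\mathbb E\,e^{\theta u^\top Nu}\le\theta\operatorname{tr}N/(m-2\theta\sigma)$.

(b) For each $\alpha>1$ there is $b_\alpha>0$, with $b_2=1/4$, such that for every unit vector $v$ and $x\ge0$,
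$$
\Pr\big[\langle u,v\rangle\ge\sqrt{1-e^{-2x}}\big]\ge b_\alpha e^{-\alpha mx}.
$$

*Proof.* Write $u=z/\|z\|$ with $z$ standard Gaussian.

(a) The norm $\|z\|$ is independent of $u$, and $\mathbb E\|z\|^2=m$. By Jensen's inequality,
$$
\mathbb E\,e^{\theta u^\top Nu}\le\mathbb E\,e^{\theta z^\top Nz/m}=\det(I-2\theta N/m)^{-1/2}.
$$
Now use $-\log(1-y)\le y/(1-y)$.

(b) Take $v=e_1$. The event is $z_1\ge\sqrt{(e^{2x}-1)Y}$, where $Y\sim\chi^2_{m-1}$ is independent of $z_1$. For $y\ge0$ we have $\frac12=\mathbb E[e^{yz_1-y^2/2};z_1\ge y]$, so Hölder's inequality gives $\Pr[z_1\ge y]\ge b_\alpha e^{-\alpha y^2/2}$ with $b_\alpha=2^{-\alpha/(\alpha-1)}$. The probability is thus at least $b_\alpha(1+\alpha(e^{2x}-1))^{-(m-1)/2}$. Finally, $1+\alpha(e^{2x}-1)\le e^{2\alpha x}$. ∎

If $\mu(A)\le\omega$ and $g\ge0$, then
$$
\exp\Big(\frac1\omega\int_Ag\,d\mu\Big)\le1+\frac1\omega\int_Ae^g\,d\mu.\tag{3}
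$$
This is Jensen's inequality, after completing $\mathbf 1_A\mu/\omega$ to a probability measure by an atom where $g=0$.

We also use two standard facts (Vershynin, 2018, §§4.2 and 4.4). The unit sphere of $\mathbb R^m$ has an $\eta$-net with at most $(1+2/\eta)^m$ points. For symmetric $M$, $\|M\|\le2\max_v|v^\top Mv|$, where $v$ ranges over a $\frac14$-net.

### A.2 Proof of Proposition 1

Assume $r\ge1$, and normalize $\|\Sigma\|=1$. Put $X=\|Pz\|^2$ and $Y=\|(I-P)z\|^2$, so that $e^{\lambda\xi}=(1+X/Y)^{\lambda/2}$. Let $X'\sim\chi^2_r$ and $Y'\sim\chi^2_{\nu-r}$ be independent, allowing non-integer degrees of freedom. We claim that
$$
\mathbb E[e^{-\theta Y}g(X)]\le\mathbb E[e^{-\theta Y'}g(X')]\tag{4}
$$
for $\theta\ge0$ and nondecreasing $g\ge0$.

The covariance of $(I-P)z$ has eigenvalues $\beta_i\in[0,1]$ with $\sum_i\beta_i\ge\nu-r$. Since $1+2\theta\beta_i\ge(1+2\theta)^{\beta_i}$, we get $\mathbb Ee^{-\theta Y}\le\mathbb Ee^{-\theta Y'}$. Under the law tilted by $e^{-\theta Y}$, the vector $z$ is centered Gaussian with covariance
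$$
\Sigma^{1/2}\big(I+2\theta\Sigma^{1/2}(I-P)\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}\preceq I.
$$
Under that law, $X$ is therefore stochastically dominated by $X'$. This proves (4).

Next, $\log(1+x/y)=\int_0^\infty e^{-\theta y}(1-e^{-\theta x})\,d\theta/\theta$. Expanding the exponential gives
$$
(1+x/y)^{\lambda/2}=1+\sum_{j\ge1}\frac{(\lambda/2)^j}{j!}\int_{(0,\infty)^j}e^{-(\theta_1+\dots+\theta_j)y}\prod_{i=1}^j\frac{1-e^{-\theta_ix}}{\theta_i}\,d\theta.
$$
Apply (4) term by term. As $Y'/(X'+Y')$ has law $\mathrm{Beta}(\frac{\nu-r}2,\frac r2)$,
$$
\log\mathbb Ee^{\lambda\xi}\le L(\lambda):=\log\frac{\Gamma(\frac{\nu-r-\lambda}2)\Gamma(\frac\nu2)}{\Gamma(\frac{\nu-r}2)\Gamma(\frac{\nu-\lambda}2)}.
$$
For uniform $u$ and $\nu=m$ this is an equality, also for negative $\lambda$.

The trigamma function $\psi'(x)=\sum_{j\ge0}(x+j)^{-2}$ lies between $1/x$ and $1/(x-\frac12)$ for $x>\frac12$. Hence, for all $\lambda<\nu-r-1$,
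$$
\frac r{2(\nu-\lambda)}\le L'(\lambda)=\tfrac12\Big[\psi\big(\tfrac{\nu-\lambda}2\big)-\psi\big(\tfrac{\nu-r-\lambda}2\big)\Big]\le\frac r{2(\nu-r-1-\lambda)}.
$$
Integrating from $0$ proves both claims. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Apply Proposition 1 conditionally to each increment in (2). The increments are almost surely finite, so $P_k$ has rank $k$. Since $\sum_{k<d}k/2=D$,
$$
\mathbb E\,e^{\lambda c(u_1,\dots,u_d)}\le\Big(1-\frac\lambda{\nu-d}\Big)^{-D}\qquad(0\le\lambda<\nu-d).\tag{5}
$$
By Lemma 1, $\mathbb Ee^{n\lambda C}$ is at most the $n$-th power of the right side. Markov's inequality with $\lambda=(\nu-d)(1-1/w)$ gives the first bound. In the uniform case, the same argument gives $\mathbb Ee^{-n\lambda C}\le(1+\lambda/m)^{-nD}$. Taking $\lambda=m(1/w-1)$ gives the second bound.

For part 1 of the corollary, take $w=\delta(m-d)/D\ge2$, and use $w-1-\log w\ge0.15w$ and $m-d\ge m/2$. For part 2, take $w=1/20$ and use $D\ge1/2$. For part 3, take fixed values of $w$ on either side of $1$. ∎

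## B Proof of Theorem 2

### B.1 Structure of grid maps

Put $u_{k,a}=J_{k,a}/\|J_{k,a}\|$. Call $K_a=(\frac{a-1}p+\epsilon,\frac ap-\epsilon)$ the *core* of cell $a\le p$. For $a\le p+1$, let $L_a=(\frac{a-1}p-\epsilon,\frac ap+\epsilon)$. Differentiating the formula in Definition 1 shows the following:

- On $K_a$, $f_k'=J_{k,a}$.
- On $(0,\epsilon)$, $f_k'$ is a positive multiple of $J_{k,1}$.
- For $|t-a/p|<\epsilon$ and $a\ge1$, $f_k'(t)=(1-q)J_{k,a}+qJ_{k,a+1}$ with a deterministic real number $q=q(t)$.

Thus, for almost every $t$, the direction $u_k(t)$ of $f_k'(t)$ is uniform, and it involves $J_{k,a}$ only if $t\in L_a$. Each core has source mass at least $\gamma/p$, where
$$
\gamma=(1-2p\epsilon)/B\ge1/(2B).
$$

The field $(u_1,\dots,u_d)$ and each field $u_k$ are $n$-divisible with
$$
n=\max\Big\{1,\Big\lfloor\frac p{B(1+2p\epsilon)}\Big\rfloor\Big\}\ge\frac p{3B}.\tag{6}
$$
Indeed, let $U_1,\dots,U_d$ be independent and uniform on $[0,1]$. Let $s^j_k$ be the quantile of the $k$-th marginal $\mu_k$ at level $(U_k+j/n)\bmod1$. For $n\ge2$ and $i\ne j$, we have $|s^i_k-s^j_k|\ge1/(nB)\ge1/p+2\epsilon$. So no $L_a$ contains both points.

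Let $\mathcal F_k$ be generated by the $J_{l,a}$ with $l\le k$. Define
$$
M_k=\int P_k(s)\,d\mu,\qquad h_k(u)=\int\xi(P_k(s),u)\,d\mu,\qquad H_{k+1}=\int h_k(u_{k+1}(t))\,d\mu_{k+1}(t).
$$
By (2) and independence of the sources,
$$
C_k:=\int c(u_1(s),\dots,u_k(s))\,d\mu=H_2+\dots+H_k,\qquad C_d=C.
$$
Both $M_k$ and $h_k$ are $\mathcal F_k$-measurable, and the field $u_{k+1}$ is independent of $\mathcal F_k$. Lemma 1 can therefore be applied to $u_{k+1}$ conditionally on $\mathcal F_k$.

### B.2 Upper bound

**Lemma 3.** Let $m\ge\max\{256,16d\}$. Let $P(s)$ be deterministic projectors of rank $r$, with $1\le r<d$, whose mean $M$ satisfies $\|M\|\le\sigma$. Put $h(u)=\int\xi(P(s),u)\,d\mu$ and $\lambda=m/(32\sigma)$. For uniform $u$,
$$
\log\mathbb E\,e^{\lambda h(u)}\le\frac{3\lambda r}{2m}.
$$

*Proof.* Let $A=\{s:\|P(s)u\|^2>1/2\}$ and $S=\int_A\xi(P(s),u)\,d\mu$. Markov's inequality gives $\mu(A)\le2\sigma$ for every $u$. Off $A$, we have $\xi(P(s),u)\le\|P(s)u\|^2$. Hence $h(u)\le u^\top Mu+S$.

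By Lemma 2(a), $\log\mathbb Ee^{2\lambda u^\top Mu}\le16\lambda r/(7m)$. By Proposition 1, for each $s$,
$$
\mathbb E\big[e^{m\xi/8};\ \xi>\tfrac12\log2\big]\le2^{-m/16}\,\mathbb Ee^{m\xi/4}\le2^{-m/16+d/2}\le2^{-m/32}.
$$
Apply (3) with $\omega=2\sigma$ and $g=m\xi/8$. It gives
$$
\log\mathbb Ee^{2\lambda S}\le\frac{2^{-m/32}}{2\sigma}\le\frac\lambda{16m}.
$$
The Cauchy–Schwarz inequality finishes the proof, since $\frac87+\frac1{32}<\frac32$. ∎

If $\delta\ge1/64$, then $\Lambda\le9p\delta$, and the upper bound follows from Corollary 1 and (6). Assume now that $\delta<1/64$. Then $m\ge64d^2$, so Lemma 3 applies. Set
$$
\sigma=18/n+\sqrt\delta,\qquad\lambda=m/(32\sigma).
$$

**Small averaged projector.** On $\{\|M_k\|\le\sigma\}$, Lemmas 1 and 3 give
$$
\mathbb E[e^{n\lambda H_{k+1}}\mid\mathcal F_k]\le e^{3n\lambda k/(2m)}.
$$
Since $M_1\preceq\dots\preceq M_{d-1}$, successive conditioning yields
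$$
\mathbb E\big[e^{n\lambda C};\ \|M_{d-1}\|\le\sigma\big]\le e^{3n\lambda D/m}\le e^{3n\lambda\delta/4}.
$$
Consequently,
$$
\Pr[C\ge\delta,\ \|M_{d-1}\|\le\sigma]\le e^{-nm\delta/(128\sigma)}.\tag{7}
$$

**Large averaged projector.** Fix a unit vector $v$. By rotation invariance, $\|P_{d-1}(s)v\|^2$ has the law of $\|Pu\|^2$ for a fixed $P$ of rank $d-1$ and uniform $u$. Lemma 2(a) with $\theta=m/4$, followed by Lemma 1, gives
$$
\mathbb E\exp\big(nm\,v^\top M_{d-1}v/4\big)\le e^{nd/2}.
$$
A union bound over a $\frac14$-net now gives
$$
\Pr[\|M_{d-1}\|>\sigma]\le9^me^{nd/2-nm\sigma/8}\le e^{-nm\sqrt\delta/11}.\tag{8}
$$
Here we used $\log9<18/8$ and $m\sqrt\delta\ge d\sqrt m\ge16d$.

We have $1/\sigma\ge\frac12\min\{n/18,\delta^{-1/2}\}$. So (6)–(8) imply $\Pr[C\ge\delta]\le2e^{-\kappa'm\Lambda}$ for some $\kappa'=\kappa'(B)>0$. Corollary 1 also gives $\Pr[C\ge\delta]\le e^{-2/7}$, because $m\delta\ge4$. The inequality $\min\{e^{-2/7},2e^{-x}\}\le e^{-x/5}$ for $x\ge0$ removes the factor $2$. ∎

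### B.3 Lower bounds

**One correlated pair.** Restricting the integral to $s_1,s_2\in K_1$ gives $C\ge(\gamma/p)^2c(u_{1,1},u_{2,1})$. By Lemma 2(b),
$$
\Pr[C\ge\delta]\ge b_\alpha e^{-\alpha mp^2\delta/\gamma^2}.\tag{9}
$$

**A common component.** For $x>0$, put $\tau=1-e^{-2x}$. Let $E_x$ be the event that $\langle u_{k,a},e_1\rangle\ge\sqrt\tau$ for all $k\le d$ and $a\le p$. Then
$$
\Pr[E_x]\ge(b_\alpha e^{-\alpha mx})^{pd}.\tag{10}
$$

**Lemma 4.** (a) If $0\le\rho\le\gamma^2\tau-6/(d\sqrt m)$, then $\Pr[C\ge\Phi_d(\rho)\mid E_x]\ge3/4$.

(b) On $E_x$, we have $C\ge(d-1)\gamma^2x/2-1$.

*Proof.* (a) In the Gram matrix of $u_1(s),\dots,u_d(s)$, set the off-diagonal entry $(k,l)$ to zero unless both $s_k$ and $s_l$ lie in cores. By (2), this does not increase $-\frac12\log\det$. The $\mu$-average of the modified matrix has unit diagonal and off-diagonal entries $\langle\bar u_k,\bar u_l\rangle$, where
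$$
\bar u_k=\sum_{a\le p}\mu_k(K_a)\,u_{k,a}.
$$
Use convexity of $-\log\det$, first for this average and then for the average over permutations of the indices. This gives $C\ge\Phi_d(\bar\rho)$, where $\bar\rho$ is the mean of $\langle\bar u_k,\bar u_l\rangle$ over $k<l$.

Given $E_x$, the first coordinate of each $\bar u_k$ is at least $\gamma\sqrt\tau$. The components orthogonal to $e_1$ are independent, spherically symmetric in $\mathbb R^{m-1}$, and of norm at most $1$. Their pairwise inner products are centered and uncorrelated, with variances at most $1/(m-1)$. The mean of these products thus has variance at most $8/(d^2m)$. By Chebyshev's inequality, $\bar\rho\ge\gamma^2\tau-6/(d\sqrt m)$ with conditional probability at least $3/4$.

(b) Let $j=j(s)$ be the number of coordinates of $s$ lying in cores, and suppose $j\ge2$. The Gram matrix $G$ of the corresponding directions has trace $j$ and top eigenvalue at least $j\tau$. If $G$ is nonsingular, write this eigenvalue as $j(1-e^{-y})$ with $y\ge2x$, and put $z=(j-1)y$. The arithmetic–geometric mean inequality for the other eigenvalues gives
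$$
\det G\le jy\Big(\frac{je^{-y}}{j-1}\Big)^{j-1}\le2e\,ze^{-z}\le4e^{-z/2}.
$$
Hence $c_{\rm IMA}(f,s)\ge(j-1)_+x/2-1$. This is also trivially true if $G$ is singular or $j\le1$. Finally, independence of the sources gives
$$
\int(j-1)_+\,d\mu\ge\int\frac{j(j-1)}d\,d\mu\ge(d-1)\gamma^2.\qquad∎
$$

We now take $\alpha=2$ and consider two cases.

*Case $\delta\le\gamma^4/49$.* Since
$$
\Phi_d'(\rho)=\frac{d(d-1)\rho}{2(1-\rho)(1+(d-1)\rho)},
$$
we have $\Phi_d(\rho)\ge d^2\rho^2/16$ for $0\le\rho\le1/d$. Take $\rho=4\sqrt\delta/d$ and $\tau=7\sqrt\delta/(\gamma^2d)\le1/2$. Lemma 4(a) applies because $6/(d\sqrt m)\le3\sqrt\delta/d$. Also $x\le\tau$ and $m\tau\ge7$. So (10) gives
$$
\Pr[C\ge\delta]\ge\tfrac34e^{-3m\tau pd}=\tfrac34e^{-21mp\sqrt\delta/\gamma^2}.
$$

*Case $\delta>\gamma^4/49$.* Take $x=2(\delta+1)/((d-1)\gamma^2)$, so that $mx\ge4$. Lemma 4(b) and (10) give
$$
\Pr[C\ge\delta]\ge e^{-3mxpd}\ge e^{-12mp(\delta+1)/\gamma^2}.
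$$

In both cases, $-\log\Pr[C\ge\delta]=O_B(mp(\delta+\sqrt\delta))$. By (9), it is also $O_B(mp^2\delta)$. The constant prefactors are absorbed because $m\delta\ge4$. This completes the proof of Theorem 2. ∎

## C Proof of Theorem 3

We keep the notation of App. B, with $B=1$. Thus $\gamma\to1$. Fix $\eta\in(0,1)$, which will be sent to zero after the limit along the sequence.

### C.1 The regime $p^2\delta\to0$

The lower bound on the probability is (9), with $\alpha\downarrow1$.

For the upper bound, let $G$ be the Gram matrix of all $d'=(p+1)d$ directions $u_{k,a}$, and put $c_*=-\frac12\log\det G$. We have $d'=o(m)$ and $d'^2=o(mp^2\delta)$. Theorem 1, applied to the linear map with these columns, gives
$$
\Pr[c_*\ge(1-\eta)p^2\delta]\le e^{-(1-\eta-o(1))mp^2\delta}.
$$

On the complementary event, $c_*\to0$ uniformly. In terms of the eigenvalues of $G$, we have $c_*=\frac12\sum_i(\lambda_i-1-\log\lambda_i)$. Therefore $\|G-I\|\to0$ and $c_*=(\frac14+o(1))\|G-I\|_F^2$.

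Each $u_k(t)$ is then a linear combination of those $u_{k,a}$ with $t\in L_a$, and its squared coefficients sum to $1+o(1)$. By Cauchy–Schwarz, for $k\ne l$,
$$
\langle u_k(t),u_l(t')\rangle^2\le(1+o(1))\sum_{a:\,t\in L_a}\ \sum_{b:\,t'\in L_b}\langle u_{k,a},u_{l,b}\rangle^2.
$$
These quantities are uniformly $o(1)$, so $c_{\rm IMA}(f,s)=(\frac12+o(1))\sum_{k<l}\langle u_k(s_k),u_l(s_l)\rangle^2$. Integration gives
$$
C\le(1+o(1))(1/p+2\epsilon)^2c_*\le(1-\eta+o(1))\delta<\delta.\qquad∎
$$

### C.2 The regime $p^2\delta\to\infty$: lower bound

The function $I_d$ is the inverse of
$$
\Psi(R)=\Phi_d(1-e^{-2R/d})=R-\tfrac12\log\big(1+d(e^{2R/d}-1)\big).
$$
Its derivative $\Psi'(R)=1-(d-(d-1)e^{-2R/d})^{-1}$ is increasing. So $\Psi$ is convex, and $\Psi(R)\sim(d-1)R^2/d$ at $0$. In particular, $I_d(\delta)\asymp\sqrt\delta$ for bounded $\delta$.

Take $\rho=1-e^{-2I_d(\delta)/d}$ and $x=(1+\eta)I_d(\delta)/d$. The ratio $\tau/\rho$ is bounded below by a constant larger than $1$. Also $\gamma\to1$ and $m^{-1/2}=o(\rho)$. Lemma 4(a) therefore applies eventually, and (10) gives
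$$
\Pr[C\ge\delta]\ge\exp\big(-(\alpha(1+\eta)+o(1))\,mp\,I_d(\delta)\big).
$$
Let $\alpha\downarrow1$ and $\eta\downarrow0$. ∎

### C.3 The regime $p^2\delta\to\infty$: upper bound

For $x,y\ge0$, define
$$
F(x,y)=-\tfrac12\log\big(1-(1-e^{-2x})(1-e^{-2y})\big)=x+y-\tfrac12\log(e^{2x}+e^{2y}-1).
$$
This function is symmetric, and $\partial_yF=(e^{2x}-1)/(e^{2x}+e^{2y}-1)$. Hence it is nondecreasing and concave in each variable separately, and $F(x,y)\le2xy$.

The following helper lemma is deterministic.

**Lemma 5.** Let $P(s)$ be projectors with mean $M$, let $Q$ be a spectral projector of $M$, and let $T\ge2$. For $\|v\|\le1$, put
$$
\xi_T(P,v)=-\tfrac12\log\big(1-(1-e^{-2T})\|Pv\|^2\big),\qquad y(v)=\int\xi_T(P(s),v)\,d\mu,
$$
and let $Y=\max_{\|v\|=1}y(v)$. For a unit vector $u$, put
$$
h(u)=\int\xi(P(s),u)\,d\mu,\qquad A=\{s:\xi(P(s),u)>T/2\},\qquad S(u)=\int_A\xi(P(s),u)\,d\mu.
$$
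Then:

(a) $\mu(A)\le4Y/T$.

(b) $y$ is $4e^{2T}Y$-Lipschitz on the unit ball.

(c) $(1-2e^{-T})\,h(u)\le F(\xi(Q,u),Y)+e^{5T}u^\top(I-Q)Mu+S(u)$.

*Proof.* When $\xi\le T/2$,
$$
\xi-\xi_T=\tfrac12\log\big(1+(e^{2\xi}-1)e^{-2T}\big)\le e^{-T}\xi.\tag{11}
$$
Since $\xi_T$ increases with $\xi$, we have $\xi_T\ge T/4$ on $A$. This gives (a).

As a function of $\|Pv\|^2$, $\xi_T$ vanishes at $0$ and has derivative in $[\frac14,\frac12e^{2T}]$. Thus $\|M\|\le4Y$. Writing $\|v\|_M^2=v^\top Mv$, Cauchy–Schwarz gives
$$
|y(v)-y(v')|\le\tfrac12e^{2T}\|v-v'\|_M\|v+v'\|_M.\tag{12}
$$
These two facts give (b).

For (c), assume $h(u)<\infty$, since otherwise $S(u)=\infty$. By (11),
$$
h(u)\le y(u)+e^{-T}h(u)+S(u).
$$
Let $v=Qu$. As $Q$ commutes with $M$, we have $\|u-v\|_M^2=u^\top(I-Q)Mu$ and $\|u+v\|_M^2\le4\|u\|_M^2\le8h(u)$. So (12) and the arithmetic–geometric mean inequality give
$$
y(u)\le y(v)+e^{-T}h(u)+e^{5T}u^\top(I-Q)Mu.
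$$
If $v\ne0$, then $\xi_T(P,v)=F\big(\xi(Q,u),\xi_T(P,v/\|v\|)\big)$. Concavity and monotonicity in the second variable give $y(v)\le F(\xi(Q,u),Y)$, which also holds for $v=0$. Combining the three bounds proves (c). ∎

Put $R=(1-\eta)I_d(\delta)$. Then $R$ is bounded, $mR^2\to\infty$, $nR\to\infty$ and $n\sim p$. Since $R^2=O(\delta)$, we can fix a constant $T\ge2$ such that, along the whole sequence,
$$
\beta:=44R^2/T<\eta\delta/d.
$$
Let $\sigma=e^{-6T}R$. For $1\le k<d$, let $Q_k$ project onto the eigenspaces of $M_k$ with eigenvalue above $\sigma$. Since $\operatorname{tr}M_k\le d$,
$$
\operatorname{rank}Q_k\le d/\sigma=o(mR).
$$

Apply Lemma 5 to $P_k(s)$ and $Q_k$, and denote the resulting $y$ and $Y$ by $y_k$ and $Y_k$. Define $X_{k+1}$, $W_{k+1}$ and $S_{k+1}$ as the respective integrals, over $t\in[0,1]$, of
$$
\xi(Q_k,u),\qquad u^\top(I-Q_k)M_ku,\qquad S(u),\qquad\text{evaluated at }u=u_{k+1}(t).
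$$
Call an event *negligible* if its probability is at most $\exp(-((1-\eta)^2-o(1))mnR)$. We show that $\{C\ge\delta\}$ is negligible.

**Step 1: a joint bound.** Outside a negligible event,
$$
C_k+Y_k+\sum_{j>k}X_j\le R\qquad(1\le k<d).\tag{13}
$$

To prove this, let $\lambda=(1-\eta)m$. Proposition 1, Lemma 1 and the rank bound give
$$
\mathbb E[e^{n\lambda X_{j+1}}\mid\mathcal F_j]\le(2/\eta)^{nd/(2\sigma)}=e^{o(mnR)}.
$$
For a fixed unit vector $v$, (2) and the symmetry of $c$ give
$$
C_k+y_k(v)\le\int c(v,u_1(s),\dots,u_k(s))\,d\mu.
$$
The bound (5) places no condition on the first vector. So (5) and Lemma 1 give $\mathbb Ee^{n\lambda(C_k+y_k(v))}\le e^{O(n)}$. By successive conditioning,
$$
\mathbb E\exp\Big(n\lambda\Big(C_k+y_k(v)+\sum_{j>k}X_j\Big)\Big)\le e^{o(mnR)}.
$$

Take a deterministic $\frac14\eta e^{-2T}$-net of the sphere with $e^{O(m)}=e^{o(mnR)}$ points. By Lemma 5(b), some net point $v$ has $y_k(v)\ge(1-\eta)Y_k$. If (13) fails for $k$, then $C_k+y_k(v)+\sum_{j>k}X_j>(1-\eta)R$ for this $v$. Markov's inequality and a union bound prove the claim.

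**Step 2: the remainders.** We have $0\preceq(I-Q_k)M_k\preceq\sigma I$. Lemma 2(a) with $\theta=m/(4\sigma)$, together with Lemma 1, gives
$$
\Pr[W_{k+1}>4\sigma R]\le e^{nd/(2\sigma)-mnR}.
$$
This event is therefore negligible.

Let $\omega=4R/T$. On the $\mathcal F_k$-measurable event $\{Y_k\le R\}$, Lemma 5(a) gives $\mu(A)\le\omega$ for every $u$. Apply (3) with $g=m\xi/4$, then Proposition 1 and Lemma 1. On that event,
$$
\mathbb E\big[e^{nmS_{k+1}/(4\omega)}\mid\mathcal F_k\big]\le(1+2^{d/2}/\omega)^n=e^{o(mnR)}.
$$
So $\{Y_k\le R,\ S_{k+1}>16R^2/T\}$ is negligible as well.

We now work outside these finitely many negligible events. Integrate Lemma 5(c) over $u=u_{k+1}(t)$, and use concavity of $F$ in its first variable:
$$
(1-2e^{-T})H_{k+1}\le F(X_{k+1},Y_k)+4e^{-T}R^2+16R^2/T.
$$
By (13), $F(X_{k+1},Y_k)\le2R^2$. Also $e^{-T}\le1/T$ and $(1-2e^{-T})^{-1}\le1+2/T\le2$. Hence
$$
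H_{k+1}\le F(X_{k+1},Y_k)+\beta.\tag{14}
$$

**Step 3: the recursion.** For $1\le k\le d$, put $z_k=R-C_k-\sum_{j>k}X_j$, and define $X_1=z_1$. As $C_1=0$, we have $\sum_{j=1}^dX_j=R$. By (13), $Y_k\le z_k$ for $k<d$. So (14) gives
$$
z_{k+1}=z_k+X_{k+1}-H_{k+1}\ge\tfrac12\log\big(e^{2z_k}+e^{2X_{k+1}}-1\big)-\beta.
$$
For $b\ge0$, the map $z\mapsto\frac12\log(e^{2z}+b)$ is increasing and $1$-Lipschitz. Induction, followed by convexity of the exponential, yields
$$
z_d\ge\tfrac12\log\Big(1+\sum_{j=1}^d(e^{2X_j}-1)\Big)-d\beta\ge\tfrac12\log\big(1+d(e^{2R/d}-1)\big)-d\beta.
$$
Since $\Psi$ is convex with $\Psi(0)=0$,
$$
C=R-z_d\le\Psi(R)+d\beta\le(1-\eta)\delta+d\beta<\delta.
$$

Thus $\{C\ge\delta\}$ is negligible, which means
$$
\Pr[C\ge\delta]\le\exp\big(-((1-\eta)^3-o(1))\,mp\,I_d(\delta)\big).
$$
Letting $\eta\downarrow0$ completes the proof of Theorem 3. ∎
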